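# TIGHT EXPONENTS IN THE ACCURACY AND THE TRADE-OFF BOUND FOR OPTIMIZING OVER THE EFFICIENT SET

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Muu gave a convergent branch-and-bound method, without a rate, for maximizing a concave function minus a penalty for inefficiency in a multiple objective linear program. We consider this problem on a polytope, with criteria of fixed rank $k\ge2$ and a given bound $M$ on the multipliers of the penalty. Let $1/\kappa$ be the scaled accuracy. We give a method that solves $O(M^{(k-2)/2}\kappa^{(k-1)/2})$ convex programs if $k\ge 3$, and $O(\kappa^{1/2}\log M)$ if $k=2$, up to a factor polynomial in the number of criteria. If the objective is a Lipschitz quasiconcave function of the criteria, then $O(\kappa^{(k-1)/2}+(M\kappa)^{(k-2)/2})$ subproblems suffice, up to the same factor, to find an exactly efficient point that is nearly as good as every point supported by weights bounded by $M$. Under the Strong Exponential Time Hypothesis, the exponents of the resulting running times are optimal for these two tasks, for every polynomial relation between $M$ and $\kappa$.

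*Mathematics Subject Classification.* 90C29, 90C26, 90C60.

*Key words and phrases.* Optimization over the efficient set, branch-and-bound, rate of convergence, bounded trade-offs, conditional lower bound.

## 1. INTRODUCTION

Let $X=\{x\in R^n: Ax+b\le0\}$ be a nonempty bounded polyhedron, and let $C$ be a $(p\times n)$-matrix of rank $k\ge2$ with rows $c^1,\dots,c^p$. A point $x\in X$ is *efficient* if no $y\in X$ satisfies $Cy\ge Cx$, $Cy\ne Cx$. We write $E$ for the set of efficient points and $e$ for the vector of ones. For a continuous function $f$ on $X$, we consider the problem

$$(1.1)\qquad f^*:=\max\{f(x):x\in E\}$$

and, for $N>0$, its penalized form

$$(1.2)\qquad F^*:=\max\{F_N(x):=f(x)-Nr(x):x\in X\},$$

where

$$r(x):=\max\{e^TC(y-x):Cy\ge Cx,\ y\in X\}.$$

Problem (1.1) goes back to Philip [16] and Benson [4]; see the survey [20]. Philip showed that all efficient points maximize weighted sums $\lambda^TCx$ with weights in the simplex

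$$\Lambda_M:=\{\lambda\in R^p:\lambda\ge e,\ e^T\lambda\le M\},$$

provided $M$ is large. Thus $M$ bounds the trade-offs between the criteria.

In [15] Muu wrote (1.2) with $k$ nonconvex variables and solved it, for concave $f$, by a two-phase method. The first phase builds an initial polytope by vertex enumeration, and the second is a branch-and-bound search in $R^k$. His Convergence Theorem says that the upper and lower bounds tend to $F^*$, so that the method is finite for every tolerance $\varepsilon>0$. It gives no estimate of the work. Later, Horst et al. [9] extended the function describing $E$ to the whole space, and Liu and Ehrgott [13] gave primal and dual methods in the outcome space. We know of no worst-case estimate in terms of $\varepsilon$ for these methods.

Such estimates exist for neighbouring problems. Vavasis [19] obtained order $\varepsilon^{-k/2}$ for quadratic programs with $k$ nonconvex directions. Pirani [17] obtained the same order for d.c. programs whose approximated part is $C^2$, counting subproblems that must themselves be solved globally. A convex body in $R^k$ can be approximated within $\varepsilon$ by $O(\varepsilon^{-(k-1)/2})$ halfspaces (Dudley [7]), and Ararat, Ulus and Umer [1] established this rate for an algorithm in convex vector optimization. In (1.2), however, an error in the outcome set can be magnified by $M$. For $p=k$, uniform approximation therefore leads to order $(M/\varepsilon)^{(k-1)/2}$.

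On the negative side, (1.1) is NP-hard [12], and so is bilevel linear programming with one leader variable [18]. These results do not determine any exponent.

In this paper we determine the exponents in both $M$ and $\varepsilon$. Put

$$D:=\sum_{i=1}^p\Big(\max_{x\in X}c^ix-\min_{x\in X}c^ix\Big).$$

In the following summary $k$ is fixed and factors polynomial in $p$ are omitted.

* Let $f$ be concave, and let a bound $M$ on the multipliers of $r$ be given (Definition 2.1). Section 4 gives a branch-and-bound method for (1.2) that has the convergence properties stated in [15], needs no first phase, and branches in at most $k-1$ variables. It stops after $O(M^{(k-2)/2}\kappa^{(k-1)/2})$ convex programs, where $\kappa=\max\{1,ND/\varepsilon\}$. For $k=2$ the power of $M$ is replaced by $\log M$.
* Let $f$ be a quasiconcave $L$-Lipschitz function of $Cx$, and now let $\kappa=\max\{1,LD/\varepsilon\}$. In Section 5, $O(\kappa^{(k-1)/2}+(M\kappa)^{(k-2)/2})$ subproblems produce an exactly efficient point whose value is at least that of the best point supported by a weight in $\Lambda_M$, less $\varepsilon$. For Philip's $M$, this solves (1.1) within $\varepsilon$.
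* Section 6 shows that, under the Strong Exponential Time Hypothesis (SETH), no deterministic algorithm performs either task in a smaller power of these bounds, times a polynomial in the input size.

The exponent $(k-1)/2$ in $\varepsilon$ alone is Dudley's. What we add is the dependence on $M$, the additive bound, and the matching lower bounds.

## 2. FORMULATIONS BY WEIGHT VECTORS

For $\lambda\in R^p$ and $x\in X$ let, as in [15],

$$g(\lambda):=\max\{\lambda^TCy:y\in X\},\qquad h(\lambda,x):=g(\lambda)-\lambda^TCx\ge0 .$$

The function $h$ is positively homogeneous in $\lambda$ and depends on $\lambda$ only through $C^T\lambda$. By linear programming duality,

$$(2.1)\qquad g(\lambda)=\min\{-b^Tu:A^Tu=C^T\lambda,\ u\ge0\}.$$

We denote by $\hat x$ an optimal solution of the program defining $r(x)$. It is efficient, and $\|C\hat x-Cx\|_1=r(x)$. In particular, $r(x)=0$ if and only if $x\in E$. For every $\mu\ge0$,

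$$(2.2)\qquad h(e+\mu,x)=r(x)+h(e+\mu,\hat x)+\mu^TC(\hat x-x),$$

and all three terms on the right are nonnegative.

**Definition 2.1.** A *multiplier* of $x\in X$ is a vector $\lambda\ge e$ with $h(\lambda,x)=r(x)$. A number $M>p$ is *admissible* if every $x\in X$ has a multiplier in $\Lambda_M$.

The following facts are standard.

**Lemma 2.1.** (i) *For $x\in X$ we have $r(x)=\min\{h(\lambda,x):\lambda\ge e\}$. If $e+\mu$ is a multiplier of $x$, then $h(e+\mu,\hat x)=0$, and $c^i\hat x=c^ix$ whenever $\mu_i>0$.*

(ii) *The function $r$ is continuous on $X$, and an admissible $M$ exists. For rational data, one can be computed in polynomial time.*

*Proof.* Dualizing the constraints $Cy\ge Cx$ gives the formula in (i). The rest of (i) follows from (2.2).

By (2.1), $r(x)$ is the minimum of $-b^Tu-\lambda^TCx$ over the polyhedron $\{(u,\lambda):A^Tu=C^T\lambda,\ u\ge0,\ \lambda\ge e\}$. This polyhedron contains no line and does not depend on $x$, so the minimum is attained at one of its finitely many vertices. For rational data, Cramer's rule bounds these vertices by a number of polynomial bit length. $\square$

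For any $M>p$ put

$$E_M:=\{x\in X:h(\lambda,x)=0\text{ for some }\lambda\in\Lambda_M\}.$$

This is a nonempty compact subset of $E$. It equals $E$ if $M$ is admissible.

If $D=0$, or if $C^T\lambda=0$ for some $\lambda\in\Lambda_M$, then $r\equiv0$ and $E_M=X$, and it suffices to maximize $f$ on $X$. Both cases are recognized by linear programming. In Sections 3–5 we therefore assume

$$(2.3)\qquad D>0\quad\text{and}\quad C^T\lambda\ne0\ \text{ for all }\lambda\in\Lambda_M .$$

Subproblems are assumed to be solved exactly, as in [15]. For statements about running time, we call an instance *explicit* if all data are rational and $f(x)$ is, on $X$, the finite optimal value of a given linear maximization problem whose right-hand side is affine in $x$. Such an $f$ is concave, and linear functions are included. We write $\ell$ for the bit length of the instance, including $M$ and $\varepsilon$. For explicit instances, all our subproblems are linear or convex quadratic programs, and so are solvable in polynomial time [11].

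## 3. REDUCTION TO $k-1$ VARIABLES

We first show that $k-1$ free weights suffice, with no increase in $M$.

**Lemma 3.1.** *If $x$ has a multiplier in $\Lambda_M$, then it has a multiplier $e+\mu\in\Lambda_M$ in which at most $k-1$ of the $\mu_i$ are positive.*

*Proof.* Let $\lambda^*=e+\mu^*\in\Lambda_M$ be a multiplier of $x$.

Suppose that $r(x)>0$, and let $J:=\{i:c^i\hat x=c^ix\}$. By Lemma 2.1, $J$ contains the support of $\mu^*$. The rows $c^i$, $i\in J$, vanish on $\hat x-x$, while $C(\hat x-x)\ne0$. So these rows have rank at most $k-1$. A basic optimal solution of

$$\min\{e^T\mu:C^T\mu=C^T\mu^*,\ \mu\ge0,\ \mu_i=0\ (i\notin J)\}$$

has the required properties.

Suppose that $r(x)=0$. Take a basic optimal solution $(\mu,\tau)$ of

$$\min\{e^T\mu:C^T(e+\mu)=\tau C^T\lambda^*,\ \mu\ge0,\ \tau\ge0\}.$$

The equations have rank $k$, so at most $k$ variables are positive. Since $(\mu^*,1)$ is feasible, $e+\mu\in\Lambda_M$. Then (2.3) gives $\tau>0$, which leaves at most $k-1$ positive $\mu_i$. Finally, $h(e+\mu,x)=\tau h(\lambda^*,x)=0$. $\square$

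We shall not subdivide the weights themselves, but the arguments of a proximal mapping. This is Minty's parametrization [14], and it plays the role of the projection in Dudley's construction [7]. We need a version with a separate scale for each coordinate.

A *chart* of dimension $d\ge0$ consists of a nonempty polytope $P\subset[0,1]^d$, an affine map $\lambda(t)=v^0+\sum_{j=1}^dt_jv^j$ into $R^p$, and numbers $\Delta_j>0$ such that

$$|(v^j)^TC(x-x')|\le\Delta_j\qquad\text{for all }x,x'\in X .$$

Fix $x^0\in X$. For $\zeta\in R^d$ let

$$(3.1)\qquad t(\zeta):=\operatorname{argmin}\Big\{h(\lambda(t),x^0)+\tfrac12\sum_j\Delta_j(t_j-\zeta_j)^2:t\in P\Big\}.$$

By (2.1), this is a convex quadratic program. We say that the chart *supports* $z\in X$ if $h(\lambda(t^*),z)=0$ for some $t^*\in P$.

**Lemma 3.2.** (i) *If a chart supports $z$, then there is $\zeta^*\in[-1,2]^d$ such that*

$$h(\lambda(t(\zeta)),z)\le\tfrac12\sum_j\Delta_j(\zeta_j-\zeta^*_j)^2\qquad\text{for all }\zeta\in R^d.$$

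(ii) *For $\delta>0$, solving $\prod_j\lceil2\sqrt{d\Delta_j/\delta}\,\rceil$ programs (3.1) yields a finite subset of $\lambda(P)$ that contains, for every supported $z$, a weight $\lambda$ with $h(\lambda,z)\le\delta$.*

We call the set in (ii) a *$\delta$-net* of the chart.

*Proof.* Put $\xi_j:=(v^j)^TC(z-x^0)/\Delta_j\in[-1,1]$ and $\zeta^*:=t^*+\xi$. We have

$$h(\lambda(t),x^0)=h(\lambda(t),z)+\lambda(t)^TC(z-x^0).$$

Hence the objective in (3.1) differs from

$$h(\lambda(t),z)+\tfrac12\sum_j\Delta_j(t_j+\xi_j-\zeta_j)^2$$

by a quantity independent of $t$. Comparing the values at $t(\zeta)$ and $t^*$ gives (i).

For (ii), cut the $j$th side of $[-1,2]^d$ into $\lceil2\sqrt{d\Delta_j/\delta}\,\rceil$ equal parts, and let $\zeta$ run through the centres of the resulting boxes. For the box containing $\zeta^*$, the right side in (i) is at most $9\delta/32$. $\square$

Let $e^1,\dots,e^p$ be the unit vectors of $R^p$. For every $I\subset\{1,\dots,p\}$ with $|I|\le k-1$, we use the following *standard charts*, all with $P=[0,1]^I$.

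(a) The chart $\lambda(t)=e+\sum_{j\in I}t_je^j$, with $\Delta_j=D$ for all $j\in I$.

(b) For each $i\in I$ and each $T\in\{1,2,4,\dots\}$ with $T<M$, the chart

$$\lambda(t)=\frac{1+t_i}{2}\,e+Te^i+T\sum_{j\in I\setminus\{i\}}t_je^j,$$

with $\Delta_i=D$ and $\Delta_j=TD$ for $j\ne i$.

In (b) the largest weight is frozen, and the coefficient of $e$ varies instead. One of the scales therefore stays equal to $D$, which is what saves a factor $M^{1/2}$.

Put $\bar\lambda(\zeta):=\lambda(t(\zeta))$ in case (a), and $\bar\lambda(\zeta):=2\lambda(t(\zeta))/(1+t_i(\zeta))$ in case (b). In both cases $\bar\lambda(\zeta)=e+\mu$, where $\mu\ge0$ vanishes outside $I$. It does not matter that $\bar\lambda(\zeta)$ may leave $\Lambda_M$.

**Proposition 3.1.** *Let $M$ be admissible. For every $x\in X$ there are a standard chart and a point $\zeta^*\in[-1,2]^I$ such that*

$$h(\bar\lambda(\zeta),x)\le r(x)+\sum_{j\in I}\Delta_j(\zeta_j-\zeta_j^*)^2\qquad\text{for all }\zeta .$$

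*Proof.* Take a multiplier $e+\mu^*$ as in Lemma 3.1, and let $I$ be the support of $\mu^*$.

If all $\mu_j^*\le1$, the multiplier belongs to chart (a). Otherwise let $\mu_i^*$ be a largest entry, and choose a power of two $T$ with $T<\mu_i^*\le2T$. Then $(T/\mu_i^*)(e+\mu^*)$ belongs to chart (b), with $(1+t_i)/2=T/\mu_i^*$ and $t_j=\mu_j^*/\mu_i^*$ for $j\neq i$.

By Lemma 2.1, the chart found supports $\hat x$, and $c^j\hat x=c^jx$ for all $j\in I$. So the last term of (2.2) vanishes for the weight $\bar\lambda(\zeta)$, and

$$h(\bar\lambda(\zeta),x)=r(x)+h(\bar\lambda(\zeta),\hat x)\le r(x)+2h(\lambda(t(\zeta)),\hat x).$$

It remains to apply Lemma 3.2(i) to $\hat x$. $\square$

## 4. A BRANCH-AND-BOUND METHOD AND ITS RATE

In this section $f$ is concave and $M$ is admissible. A *box* $Q$ is a rectangle in the cube $[-1,2]^I$ of a standard chart. If $Q$ has centre $\zeta$ and half-widths $\rho_j$, put

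$$\eta(Q):=\sum_{j\in I}\Delta_j\rho_j^2,\qquad \Phi(Q):=\max\{f(x)-Nh(\bar\lambda(\zeta),x):x\in X\},$$

and let $x_Q$ attain this maximum. To *evaluate* $Q$ is to compute $\Phi(Q)$, $x_Q$ and $F_N(x_Q)$. This takes one program (3.1), one maximization of a concave function over $X$, and two linear programs. Since $\bar\lambda(\zeta)\ge e$, Lemma 2.1 gives

$$(4.1)\qquad F_N(x_Q)\ge\Phi(Q).$$

**ALGORITHM 1** (tolerance $\varepsilon\ge0$)

*Step 0.* Let $\Gamma_0$ consist of the whole cubes of all standard charts. Evaluate each $Q\in\Gamma_0$ and set $\alpha(Q):=\Phi(Q)+N\eta(Q)$.

*Iteration $m$* ($m=0,1,\dots$)

*Step 1 (selection).* Choose $Q_m\in\Gamma_m$ with the largest $\alpha(Q)$, and call this value $\alpha_m$. Let $x^m$ be the best point $x_Q$ found so far, and let $\beta_m:=F_N(x^m)$.

*Step 2 (stopping test).* If $\alpha_m-\beta_m\le\varepsilon$, stop.

*Step 3 (branching).* Halve $Q_m$ in the first coordinate $j$ for which $\Delta_j\rho_j^2$ is largest.

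*Step 4 (bounding).* Evaluate each half $Q$ and set $\alpha(Q):=\min\{\alpha(Q_m),\Phi(Q)+N\eta(Q)\}$. Replace $Q_m$ by its halves to obtain $\Gamma_{m+1}$.

Let $\psi:=M^{(k-2)/2}$ if $k\ge3$, and $\psi:=\log_2M$ if $k=2$. Put

$$B:=8k\,(9k)^{(k-1)/2}(p+1)^{k-1}\psi .$$

**Convergence Theorem.** *Let $f$ be concave and continuous on $X$, and let $M$ be admissible. Then $\beta_m\le F^*\le\alpha_m$ for all $m$, and the following hold.*

(i) *If $\varepsilon>0$, Algorithm 1 stops after evaluating at most $B\kappa^{(k-1)/2}$ boxes, where $\kappa=\max\{1,ND/\varepsilon\}$. Its last point satisfies $F_N(x^m)\ge F^*-\varepsilon$.*

(ii) *If $\varepsilon=0$, it either stops at an optimal solution of (1.2), or $\beta_m\nearrow F^*$, $\alpha_m\searrow F^*$ and*

$$\alpha_m-\beta_m\le ND\,(B/m)^{2/(k-1)}\qquad\text{for all }m\ge B .$$

*In the latter case every cluster point of $\{x^m\}$ is optimal.*

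*Proof.* Clearly $\beta_m\le F^*$. Apply Proposition 3.1 to an optimal solution $x^*$. Every box $Q$ of the resulting chart that contains $\zeta^*$ satisfies

$$\Phi(Q)\ge f(x^*)-Nr(x^*)-N\eta(Q)=F^*-N\eta(Q).$$

The ancestors of $Q$ also contain $\zeta^*$, so $\alpha(Q)\ge F^*$. Since $\Gamma_m$ always contains such a box, $\alpha_m\ge F^*$.

(i) By (4.1), $\alpha_m-\beta_m\le N\eta(Q_m)$. Hence a box is halved only if $N\eta(Q)>\varepsilon$. In particular, the box of the chart with $I=\emptyset$ is never halved.

Fix a chart of dimension $d\geq 1$, and put $T=1$ if it is of type (a). By Step 3, all its boxes of a given depth have the same half-widths. Let $\rho_j$ be the half-widths at the first depth at which $N\eta\le\varepsilon$. No box of that depth is halved, so the chart produces fewer than $2\prod_j 3/(2\rho_j)$ boxes.

If coordinate $j$ has never been halved, then $3/(2\rho_j)=1$. Otherwise, just before its last halving, $\Delta_j(2\rho_j)^2\ge\eta/d>\varepsilon/(Nd)$. In both cases

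$$\frac{3}{2\rho_j}\le3\sqrt{k\kappa\Delta_j/D}.$$

We have $\prod_j(\Delta_j/D)=T^{d-1}$ and $d\le k-1$. So the chart produces at most

$$2(9k\kappa)^{(k-1)/2}\,T^{(k-2)/2}$$

boxes. This also holds for $d=0$, with $T=1$.

The sum of $T^{(k-2)/2}$ over the powers of two below $M$ is at most $4\psi$. Its sum over all charts belonging to one set $I$ is therefore at most $1+4(k-1)\psi\le4k\psi$. There are at most $(p+1)^{k-1}$ sets $I$. This proves the bound, and the stopping test gives $F_N(x^m)\ge F^*-\varepsilon$.

(ii) The sequence $\alpha_m$ is nonincreasing and $\beta_m$ is nondecreasing. The tolerance is used only in Step 2. Given $m\ge B$, apply (i) with the tolerance $ND(B/m)^{2/(k-1)}$. It shows that the gap is at most this tolerance after at most $m$ iterations. The last assertion follows from the continuity of $F_N$. $\square$

**Corollary 4.1.** (i) *For fixed $k$, explicit instances of (1.2) with a given admissible $M$ can be solved within $\varepsilon$ in time $M^{(k-2)/2}\kappa^{(k-1)/2}\operatorname{poly}(\ell)$. For $k=2$ the time is $\kappa^{1/2}\operatorname{poly}(\ell)$, and $M$ need not be given.*

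(ii) *Suppose that $f(\hat x)\ge f(x)-Nr(x)$ for all $x\in X$. Then the last point $x$ of Algorithm 1 yields an efficient point $\hat x$ with $f(\hat x)\ge f^*-\varepsilon$.*

*Proof.* (i) The boxes have depth $O(k\log(kM\kappa))$, so all subproblems have polynomial size. For $k=2$, take $M$ from Lemma 2.1(ii); then $\log M$ is polynomial in $\ell$.

(ii) Since $F_N=f$ on $E$, we have $f(\hat x)\ge F_N(x)\ge F^*-\varepsilon\ge f^*-\varepsilon$. $\square$

The hypothesis in (ii) holds if $f$ is nondecreasing with respect to $C$, which is the case of [15, Lemma 2.2]. It also holds if $|f(x)-f(x')|\le N\|C(x-x')\|_1$ on $X$.

## 5. A METHOD FOR FUNCTIONS OF THE CRITERIA

We now return to (1.1). Let $\|\cdot\|$ be the Euclidean norm. Assume that $f$ is quasiconcave and that, for some $L>0$,

$$(5.1)\qquad |f(x)-f(x')|\le L\|Cx-Cx'\|\qquad\text{for all }x,x'\in X .$$

Let $M>p$ be arbitrary, and put $f_M^*:=\max\{f(x):x\in E_M\}$. Thus $f_M^*=f^*$ whenever $E_M=E$.

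Here it pays to abandon the penalty. We use a coarse net, independent of $M$, for all directions, and a fine net only for the boundary of the cone of weights. The importance of the boundary of the efficient set is known for linear objectives and nadir values [5, 8]. A quasiconcave function may have its maximum elsewhere, and we connect the two nets by a continuation argument.

Let $V\subset R^p$ be the range of $C$, and let $\Pi$ be the orthogonal projection onto $V$. Then $h(\lambda,\cdot)=h(\Pi\lambda,\cdot)$. We use two families of charts.

*Coarse charts.* Take an orthogonal basis $o^1,\dots,o^k$ of $V$ with $\frac12\le\|o^i\|\le1$. For rational data it can be chosen rational. For each $i$ and each $u=\pm o^i$, take

$$\lambda(t)=u+\sum_{j\ne i}(2t_j-1)o^j,\qquad P=[0,1]^{k-1},\qquad\Delta_j=2D .$$

Every nonzero vector of $V$ has a positive multiple in one of these $2k$ charts. Every weight $w$ in the chart of $u$ satisfies $w^Tu\ge\frac14$.

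*Fine charts.* For each choice of $k-1$ vertices $a^0,\dots,a^{k-2}$ among the $p+1$ vertices of $\Lambda_M$, take

$$\lambda(t)=a^0+\sum_{j=1}^{k-2}t_j(a^j-a^0),\qquad P=\Big\{t\ge0:\sum_jt_j\le1\Big\},\qquad\Delta_j=MD .$$

Let $K\subset V$ be the cone generated by $\Pi\Lambda_M$.

**Lemma 5.1.** *A point $z\in X$ lies in $E_M$ if and only if $h(w,z)=0$ for some nonzero $w\in K$. If such a $w$ lies on the boundary of $K$ in $V$, then a fine chart supports $z$.*

*Proof.* By (2.3), $0\notin\Pi\Lambda_M$. So the nonzero vectors of $K$ are exactly the positive multiples of the points of $\Pi\Lambda_M$, which gives the first assertion.

A boundary point $w$ lies in a supporting hyperplane of $K$ in $V$, which is a subspace of dimension $k-1$. It is then a nonnegative combination of those projected vertices of $\Lambda_M$ that lie in this subspace. By Carathéodory's theorem, $k-1$ of them suffice. Dividing by the sum of the coefficients gives a weight of a fine chart. $\square$

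**ALGORITHM 2** (tolerance $\varepsilon>0$)

*Step 1.* Put $\delta:=\varepsilon/(6L)$. Compute a $\delta$-net of every coarse and every fine chart.

*Step 2.* For each weight $\lambda$ of these nets, find a maximizer $x_\lambda$ of $f$ on $\{x\in X:h(\lambda,x)\le\delta\}$.

*Step 3.* If $\lambda$ comes from a fine chart, put $z_\lambda:=x_\lambda$. If it comes from the coarse chart of $u$, let $z_\lambda$ minimize $\|Cx-Cx_\lambda-5\delta u\|$ over $x\in X$.

*Step 4.* Return the point $\hat z_\lambda$ with the largest value of $f$.

**Theorem 5.1.** *Let $f$ be quasiconcave and satisfy (5.1), and put $\kappa=\max\{1,LD/\varepsilon\}$. Algorithm 2 returns an efficient point $x$ with $f(x)\ge f_M^*-\varepsilon$. It solves at most*

$$c_k\big(\kappa^{(k-1)/2}+p^{k-1}(M\kappa)^{(k-2)/2}\big)$$

*subproblems, where $c_k$ depends only on $k$. Each is a linear program, a convex quadratic program, or the maximization of $f$ over $X$ cut by one halfspace. For explicit instances and fixed $k$, the running time is $(\kappa^{(k-1)/2}+(M\kappa)^{(k-2)/2})\operatorname{poly}(\ell)$.*

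*Proof.* The count follows from Lemma 3.2(ii), and all points $\hat z_\lambda$ are efficient. We must find one with value at least $f_M^*-\varepsilon$.

Let $z\in E_M$ have $f(z)=f_M^*$. Choose a nonzero $w^*\in K$ with $h(w^*,z)=0$, scaled so that it belongs to the coarse chart of some $u$. The net of this chart contains a weight $w$ with $h(w,z)\le\delta$. Hence $f(x_w)\ge f_M^*$.

Define $x(s):=z$ for $-1\le s\le0$, and $x(s):=(1-s)z+sx_w$ for $0\le s\le1$. By quasiconcavity, and because $h(w,\cdot)$ is affine,

$$f(x(s))\ge f_M^*,\qquad h(w,x(s))\le\delta .$$

Consider the continuous path in $V$ given by

$$a(s):=\begin{cases}Cz+5\delta\big((1+s)u-s\,w^*/\|w^*\|\big),&-1\le s\le0,\\ Cx(s)+5\delta u,&0\le s\le1 .\end{cases}$$

It satisfies $\|a(s)-Cx(s)\|\le5\delta$. It also avoids $Y:=C(X)$. Indeed, for $s\le0$ we have $(w^*)^Ta(s)>(w^*)^TCz=g(w^*)$, and for $s\ge0$ we have

$$w^Ta(s)\ge g(w)-\delta+5\delta/4>g(w).$$

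Let $y(s)$ be the point of $Y$ nearest to $a(s)$, and put $n(s):=a(s)-y(s)$. Then $n(s)$ is a continuous path in $V\setminus\{0\}$. Moreover $y(-1)=Cz$, so $n(-1)$ is a positive multiple of $w^*$ and lies in $K$.

The projection onto $Y$ is nonexpansive and fixes $Cx(s)$. Therefore $\|y(s)-Cx(s)\|\le5\delta$. Thus every $z'\in X$ with $Cz'=y(s)$ satisfies

$$(5.2)\qquad h(n(s),z')=0,\qquad f(z')\ge f_M^*-5L\delta .$$

Suppose that $n(1)\in K$. Since $Cz_w=y(1)$, Lemma 5.1 shows that $z_w$ is efficient. So $C\hat z_w=Cz_w$, and $f(\hat z_w)\ge f_M^*-5L\delta$ by (5.1) and (5.2).

Suppose that $n(1)\notin K$. Then $n(s)$ lies on the boundary of $K$ for some $s$. Take $z'$ as in (5.2) for this $s$. By Lemma 5.1, a fine chart supports $z'$, so its net contains a weight $\lambda$ with $h(\lambda,z')\le\delta$. Hence $f(z_\lambda)\ge f(z')$. Since $\lambda\ge e$,

$$\|C\hat z_\lambda-Cz_\lambda\|\le r(z_\lambda)\le h(\lambda,z_\lambda)\le\delta .$$

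Consequently $f(\hat z_\lambda)\ge f_M^*-6L\delta=f_M^*-\varepsilon$. $\square$

For $k=2$ the number of subproblems does not depend on $M$. For $k\ge3$ and fixed $p$, its order does not depend on $M$ as long as $M\le\kappa^{1/(k-2)}$.

## 6. LOWER BOUNDS

We use SETH [10] through the following consequence: for no $\eta>0$ can a deterministic algorithm decide the satisfiability of all CNF formulas with $\nu$ variables in time $2^{(1-\eta)\nu}$ times a polynomial in the length of the formula.

The reduction needs a small polytope that projects onto a fine approximation of a parabola. Repeated folding of this kind is due to Ben-Tal and Nemirovski [6], and for the parabola to Yarotsky [21]; see also [3]. Reading a truth assignment from the digits of one variable appears in [18]. The version below charges for fractional digits at exactly the scale of the approximation.

For $m\ge1$, let $P_m$ be the polytope of all $(\sigma,s)\in[-1,1]^m\times R^m$ with

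$$|s_i-\sigma_i|\le w_i-1\quad(i=1,\dots,m),\qquad\text{where } w_i:=2^{i-1}+s_{i-1},\ \ s_0:=0 .$$

On $P_m$ consider the affine functions

$$y:=2^{-m}s_m,\qquad q:=4^{-m}\sum_{i=1}^m(4^{i-1}+2^is_{i-1}).$$

**Lemma 6.1.** (i) *On $P_m$ we have $|y|\le1$ and*

$$y^2+4^{-m}\sum_i(1-|\sigma_i|)\le q\le1 .$$

(ii) *Every $\sigma\in\{-1,1\}^m$ extends to a point of $P_m$ at which $q=y^2$ and $y$ has the sign of $\sigma_m$. The values of $y$ so obtained are all the odd multiples of $2^{-m}$ in $[-1,1]$.*

*Proof.* The constraints give $w_i\ge1$ and $w_i-|s_i|\ge1-|\sigma_i|\ge0$. By induction $|s_i|\le2^i-1$, whence $|y|\le1$ and $q\le1$. Since $w_i^2=4^{i-1}+2^is_{i-1}+s_{i-1}^2$, telescoping gives

$$4^m(q-y^2)=\sum_i(w_i-|s_i|)(w_i+|s_i|)\ge\sum_i(1-|\sigma_i|).$$

For (ii), take $s_i=\sigma_iw_i$. This point is feasible and makes the middle sum zero. By induction, $s_i$ runs through all odd integers between $-2^i$ and $2^i$. $\square$

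**The construction.** Fix $d\ge1$ and integers $m_1=\dots=m_{d-1}=m\ge m_d\ge1$, with $m=m_d$ if $d=1$. Put

$$\delta:=4^{-m},\qquad a_j:=4^{m_j-m},\qquad a:=a_d .$$

Thus $a_j=1$ for $j<d$. To a point of a product of $d$ polytopes of the above kind, with values $(y_j,q_j)$ in the $j$th factor, we attach the vector $y=(y_0,\dots,y_d)$ with

$$y_0:=-\sum_{j=1}^da_j(q_j+3y_j).$$

Let a CNF formula with at most $\sum_jm_j-1$ variables and no repeated literal in a clause be given. Identify its variables with coordinates $\sigma_i$ of $P_{m_1}\times\dots\times P_{m_d}$, leaving the last $\sigma$-coordinate of the last factor unused. Give a positive literal the value $(1+\sigma_i)/2$ and a negative literal the value $(1-\sigma_i)/2$. We define two polytopes in $R^{d+1}$.

* $Z_1$ is the set of vectors $y$ attached to those points of $P_{m_1}\times\dots\times P_{m_d}$ at which $y_d\le0$ and the literals of each clause sum to at least $1$. It may be empty.
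* $Z_0$ is the set of vectors $y-(\delta,0,\dots,0)$, where $y$ is attached to a point of $P_{m_1+d}\times\dots\times P_{m_d+d}$, with the same coefficients $a_j$.

Both lie in $[-5d,5d]^{d+1}$. Write $g_0(\lambda):=\max\{\lambda^Ty:y\in Z_0\}$, and let

$$\Omega:=\{(1,\omega):a_j\le\omega_j\le5a_j\ \ (1\le j\le d)\},$$

$$\Omega':=\{(1,\omega):1\le\omega_j\le5\ \ (j<d),\ \ a\le\omega_d\le5\}\supset\Omega .$$

**Lemma 6.2.** (i) *If the formula is satisfiable, there are $y^*\in Z_1$ and $\lambda^*\in\Omega$ such that $y^*$ maximizes $(\lambda^*)^Ty$ on $Z_1$ and $(\lambda^*)^Ty^*\ge g_0(\lambda^*)+\delta$.*

(ii) *If it is unsatisfiable, then for all $\lambda=(1,\omega)\in\Omega'$ and $y\in Z_1$,*

$$g_0(\lambda)-\lambda^Ty\ge\max\Big\{\frac\delta2,\ \frac{\delta\,\omega_d}{10a}\Big\}.$$

*Proof.* For $\lambda=(1,\omega)\in\Omega$, put $\tau_j:=(\omega_j/a_j-3)/2\in[-1,1]$ and $G(\lambda):=\sum_ja_j\tau_j^2$. Every attached vector satisfies

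$$(6.1)\qquad\lambda^Ty=G(\lambda)-\sum_ja_j\big[(y_j-\tau_j)^2+q_j-y_j^2\big].$$

By Lemma 6.1(i), $\lambda^Ty\le G(\lambda)$ on $Z_1$, and $g_0(\lambda)\le G(\lambda)-\delta$. By Lemma 6.1(ii), there is $y^\circ\in Z_0$ with $|y_j^\circ-\tau_j|\le2^{-m_j-d}$ for $j\ge1$ and

$$(6.2)\qquad\lambda^Ty^\circ\ge G(\lambda)-\delta-d\,4^{-d}\delta\ge G(\lambda)-\tfrac32\delta .$$

(i) Extend a satisfying assignment by the value $-1$ in the last $\sigma$-coordinate and by arbitrary signs in any other unused coordinates. Lemma 6.1(ii) gives $y^*\in Z_1$ with $q_j=(y_j^*)^2$ for all $j$. Choose $\lambda^*$ so that $\tau_j=y_j^*$. Then $(\lambda^*)^Ty^*=G(\lambda^*)$, which proves (i).

(ii) Take a point defining $y\in Z_1$ and round its $\sigma$ to signs. Some clause is then false. Before rounding, its literals had the values $(1-|\sigma_i|)/2$, and their sum was at least $1$. Hence $\sum_i(1-|\sigma_i|)\ge2$, the sum being over all factors.

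Since $a_j4^{-m_j}=\delta$, Lemma 6.1(i) and (6.1) give $\lambda^Ty\le G(\lambda)-2\delta$ for $\lambda\in\Omega$. Together with (6.2), this yields $\lambda^T(y^\circ-y)\ge\delta/2$, which settles the case $\omega_d\le5a$.

If $\omega_d>5a$, apply this to the weight in which $\omega_d$ is replaced by $5a$. For that weight $\tau_d=1$, so $y_d^\circ\ge\frac12$, while $y_d\le0$. Therefore

$$\lambda^T(y^\circ-y)\ge\frac\delta2+\frac{\omega_d-5a}2 .$$

The right side is at least $\delta/2$. It is also at least $\delta\omega_d/(10a)$, because $\delta\le a$. $\square$

Let $U:=\{u:\lambda^Tu\ge0\text{ for all }\lambda\in\Omega'\}$, a cone given by $2^d$ inequalities. Let $X$ describe the representations

$$y=(1-\theta)y^0+\theta y^1-u,\qquad y^0\in Z_0,\ \ y^1\in Z_1,\ \ 0\le\theta\le1,\ \ u\in U,\ \ y\ge-5d\,e .$$

These conditions are made linear as in Balas [2]: the constant terms of the systems for $Z_0$ and $Z_1$ are multiplied by $1-\theta$ and $\theta$, respectively. Either system forces its variables to vanish when its factor is zero. If $Z_1=\emptyset$, only $\theta=0$ is feasible.

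We keep $y$ and $\theta$ among the variables of $x$, and put $Cx:=y$. The description has polynomial size, and $C$ has rank $d+1$. Since $e\in\Omega'$, the sum $e^Ty$ is bounded above by a constant depending on $d$. Hence $X$ is bounded, and $D$ lies between $1$ and a constant depending on $d$.

**Lemma 6.3.** (i) *Every $x\in X$ has a multiplier in the cone generated by $\Omega'$, and every $M\ge5(d+1)/a$ is admissible.*

(ii) *If the formula is satisfiable, a point $x^*$ with $Cx^*=y^*$ and $\theta=1$ satisfies $h(\lambda^*,x^*)=0$. In particular, it is efficient.*

(iii) *If it is unsatisfiable, then $r(x)\ge\theta\delta/(10a)$ on $X$, and $Z_1\subset Z_0-U$.*

*Proof.* (i) Put $W:=\operatorname{conv}(Z_0\cup Z_1)-U$. In the program defining $r(x)$, the lower bounds on the outcome are implied by the requirement that it dominate $Cx$. So $C(X)$ may be replaced there by $W$. By duality,

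$$r(x)=\min_{\lambda\ge e}\Big(\sup_{y\in W}\lambda^Ty-\lambda^TCx\Big).$$

The supremum is finite only on the cone generated by $\Omega'$. On this cone it equals $g(\lambda)$, because $Z_0\cup Z_1\subset C(X)\subset W$. Thus $x$ has a multiplier in this cone. Dividing the multiplier by its smallest entry does not increase $h$, and afterwards all entries lie in $[1,5/a]$.

(ii) This follows from Lemma 6.2(i), since $\lambda^*>0$ and $(\lambda^*)^Tu\ge0$ on $U$.

(iii) Let $\lambda$ be a multiplier as in (i), and suppose that $\theta>0$. By Lemma 6.2(ii) and homogeneity,

$$r(x)=h(\lambda,x)\ge g_0(\lambda)-\lambda^TCx\ge\theta\big(g_0(\lambda)-\lambda^Ty^1\big)\ge\frac{\theta\delta\lambda_d}{10a}\ge\frac{\theta\delta}{10a}.$$

Finally, a point outside $Z_0-U$ is strictly separated from this polyhedron by some $\lambda\in\Omega'$. Lemma 6.2(ii) excludes this for the points of $Z_1$. $\square$

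Below, $\asymp$ denotes equality up to positive factors that depend only on $k$ and $\gamma$.

**Theorem 6.1.** *Assume SETH. Fix $k\ge2$, a rational $\gamma\ge0$, and $0<\eta<1$. No deterministic algorithm does either of the following, even on explicit instances with $p=k$ and $M\asymp\kappa^\gamma$.*

(i) *Given a linear $f$ and an admissible $M$, find $x\in X$ with $F_N(x)\ge F^*-\varepsilon$ in time*

$$\big(M^{(k-2)/2}\kappa^{(k-1)/2}\big)^{1-\eta}\operatorname{poly}(\ell),\qquad\kappa=\max\{1,ND/\varepsilon\}.$$

(ii) *Given a concave $f$ satisfying (5.1) and a number $M>p$, find $x\in E$ with $f(x)\ge f_M^*-\varepsilon$ in time*

$$\big(\kappa^{(k-1)/2}+(M\kappa)^{(k-2)/2}\big)^{1-\eta}\operatorname{poly}(\ell),\qquad\kappa=\max\{1,LD/\varepsilon\}.$$

*Proof.* Take a formula with $\nu$ variables. In each case below we choose the least $m_d$ for which $\sum_jm_j-1\ge\nu$, so that $\sum_jm_j=\nu+O(1)$. We show that the output decides satisfiability and that the quantity in parentheses is $O(2^\nu)$. This contradicts SETH.

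(i) Take $d=k-1$, $f(x)=\theta$, $N=10a/\delta=10\cdot4^{m_d}$ and $\varepsilon=1/3$. By Lemma 6.3, $F^*=1$ if the formula is satisfiable, and $F^*\le0$ otherwise. So the value of $F_N$ at the output, computed by one linear program, decides satisfiability. Here $\kappa\asymp4^{m_d}$.

If $k\ge3$, choose $m=\lceil(1+\gamma)m_d\rceil$ and $M=5k/a\asymp4^{m-m_d}\asymp\kappa^\gamma$. Then

$$M^{(k-2)/2}\kappa^{(k-1)/2}\asymp2^{(d-1)(m-m_d)}\,2^{dm_d}=2^{\sum_jm_j}.$$

If $k=2$, choose any $M\ge10$ with $M\asymp\kappa^\gamma$, and note that $\kappa^{1/2}\asymp2^{m_1}$.

(ii) We take all $m_j=m$, so that $a=1$ and $\lambda^*\ge e$. There are two cases.

*Case 1: $\gamma(k-2)\le1$.* The first term of the bound dominates, up to a constant. Take $d=k-1$. We may assume $Z_1\ne\emptyset$, since otherwise a linear program shows that the formula is unsatisfiable. Put

$$f(x):=-\min\{\|Cx-y\|_\infty:y\in Z_1\},\qquad L=1,\qquad\varepsilon=\frac{\delta}{20k},$$

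and choose $M\ge5k$ with $M\asymp\kappa^\gamma$. This $M$ is admissible.

If the formula is satisfiable, then $f_M^*=f(x^*)=0$. Suppose that it is not, and let $x\in E$. By Lemma 6.3(i), $h(\lambda,x)=0$ for some $\lambda\in\Omega'$. For $y\in Z_1$, Lemma 6.2(ii) gives $\lambda^T(Cx-y)\ge\delta/2$. As $\|\lambda\|_1\le5k$, we get $f(x)\le-2\varepsilon$. So the output decides satisfiability. Finally, $\kappa\asymp4^m$, and hence $\kappa^{(k-1)/2}\asymp2^{dm}$.

*Case 2: $\gamma(k-2)>1$.* Now $k\ge3$ and the second term dominates, up to a constant. Take $d=k-2$ and $\beta:=4^{-\lfloor m/(1+\gamma)\rfloor}\in[\delta,1]$. Keep $X$, and append $-\beta\theta$ as a $k$th criterion. Put

$$f(x):=\beta\theta,\qquad L=1,\qquad\varepsilon=\beta/2,\qquad M=5k\beta/\delta .$$

Then $\kappa\asymp1/\beta$, $M\asymp\kappa^\gamma$ and $(M\kappa)^{(k-2)/2}\asymp\delta^{-d/2}=2^{dm}$.

If the formula is satisfiable, Lemma 6.2(i) gives, on $X$,

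$$(\lambda^*)^Ty-\delta\theta\le(\lambda^*)^Ty^*-\delta,$$

with equality at $x^*$. So $x^*$ maximizes the weighted sum with weight $((\beta/\delta)\lambda^*,1)\in\Lambda_M$, and $f_M^*=\beta$.

If the formula is unsatisfiable, then $Z_1\subset Z_0-U$. So every vector $y$ that occurs in $X$ also occurs with $\theta=0$. All efficient points therefore have $\theta=0$ and $f=0$. Again the output decides satisfiability. $\square$

In Case 2 we do not claim that $E_M=E$. The lower bound there concerns the task solved in Theorem 5.1, where the output is compared with $E_M$. In (i) and in Case 1, $M$ is admissible.

**Corollary 6.1.** *Unless $\mathrm P=\mathrm{NP}$, explicit instances of (1.2) of fixed rank $k\ge2$ can be solved within $\varepsilon$ in time polynomial in $\ell$ and $\kappa$ if and only if $k=2$.*

*Proof.* For $k=2$ this is Corollary 4.1. For $k\ge3$, use the instance in the proof of Theorem 6.1(i) with $m_d=1$ and $m=\nu$. It has polynomial size, and $\kappa$ is bounded. $\square$

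*Remark.* Condition (5.1) cannot be omitted from Theorem 5.1. For $d=1$ and the linear function $f=\theta$, Lemma 6.3 gives $f^*=1$ or $f^*=0$ according as the formula is satisfiable or not, although $k=2$ and $M=10$ is admissible.
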